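\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pc}{\mathcal{P}}
\newcommand{\Att}{\mathcal{A}}
\newcommand{\Ti}{\mathcal{T}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Rate-distortion Problems with Prescribed Attainment Sets on Noncompact Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the possible sets of slopes at which a rate-distortion problem has an optimal reconstruction distribution. Suppose that the distortion is lower semi-continuous on a locally compact Polish reproduction alphabet and that the optimal value is finite. Then the slopes with an optimizer form an analytic set, and the slopes at which all minimizing sequences are tight form a $G_\delta$ subset of it. We prove that every such pair of sets occurs. One fixed countable source suffices, with a $0$-$1$ distortion that extends continuously to the one-point compactification and an explicit rate-distortion function that is the same for all pairs. Every pair also occurs for a $0$-$1$ difference distortion on the integers, and for a smooth bounded difference distortion on the real line with a smooth source density. For example, $R(D)$ can be attained at exactly the rational levels in $(0,D_{\max})$. It follows that the existence conditions of Zou, Fan, Gao and Wang cannot be relaxed to a necessary and sufficient condition that is Borel, or even coanalytic, in the data.
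\end{abstract}

\section{Introduction}

For a source $X$ with law $\mu$ and a distortion function $\rho$, the rate-distortion function is
\begin{equation}\label{eq:RD}
R(D)=\inf\{I(X;Y):\E\rho(X,Y)\le D\},
\end{equation}
an infimum over test channels into the reproduction alphabet \cite{berger,gray}. Much of the theory starts from an optimal test channel or its output law, so one needs to know when \eqref{eq:RD} is a minimum.

Csisz\'ar \cite{csiszar} proved existence for a compact reproduction alphabet and a continuous distortion. Without compactness, Rezaei \emph{et al.} \cite{rezaei} obtained optimizers of a weak-$*$ relaxation. Euclidean norm-power distortions are covered under a moment condition; see Mao \emph{et al.} \cite{mao}.

The closest work is that of Zou, Fan, Gao and Wang \cite{zou}, on lower semi-continuous distortions and locally compact Polish alphabets. For a bounded distortion, they prove existence when some letter is at least as good as the point at infinity, a condition they call compactification-dominance. For a coercive distortion with finite optimal value, they prove the stronger statement that every minimizing sequence of output laws is tight. They also give three counterexamples as evidence that their hypotheses are nearly sharp.

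Those theorems produce an optimizer at every slope of the curve, and those counterexamples have none at any positive slope parameter. This leaves open what happens in between, and whether the hypotheses can be relaxed until they become necessary.

We settle both questions for the alphabets and distortions of \cite{zou}. The slopes with an optimizer form an analytic set $A$, the slopes at which all minimizing sequences are tight form a $G_\delta$ set $T\subset A$, and \emph{there is no other restriction}. Any such pair can be produced by deleting one letter from a countable compact alphabet with a continuous $0$-$1$ distortion. It can also be produced by a difference distortion on $\Z$ or $\R$. Since $A$ need not be Borel, attainment has no Borel characterization, and its failure has no complete system of Borel-checkable certificates. Table~\ref{tab:comparison} places these results beside the earlier ones.

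Non-Borel attainment sets are known in Banach space theory. Kaufman \cite{kaufman} constructed norms whose norm-attaining functionals form a non-Borel set; see also Kurka \cite{kurka}. Two of our devices also have precedents. Trees are coded into countable matching problems by Aharoni, Magidor and Shore \cite{ams}, and linear systems are simulated with $0$-$1$ coefficients by De Loera and Onn \cite{deloera}. In our setting the source and distortion must stay fixed while only the slope varies, and continuity at infinity allows each constraint to involve only finitely many letters. We know of no earlier classification of attainment sets in rate-distortion theory.

\begin{table*}[t]
\centering
\caption{The set $\Att$ of slopes with an optimizer and the set $\Ti$ of slopes at which all minimizing sequences are tight. Assumption~\ref{ass:standing} is in force in every row.}
\label{tab:comparison}
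\small
\begin{tabular}{llll}
\toprule
\textbf{Result} & \textbf{Setting} & $\Att$ & $\Ti$\\
\midrule
\multicolumn{4}{l}{\textbf{Earlier work}}\\
Csisz\'ar \cite{csiszar} & compact alphabet, continuous distortion & $(0,\infty)$ & $(0,\infty)$\\
Zou \emph{et al.} \cite[Thm.~2]{zou} & bounded, with dominance & $(0,\infty)$ & not addressed\\
Zou \emph{et al.} \cite[Thm.~4]{zou} & coercive & $(0,\infty)$ & $(0,\infty)$\\
Zou \emph{et al.} \cite[Ex.~1]{zou} & one bounded example & $\emptyset$ & $\emptyset$\\
\midrule
\multicolumn{4}{l}{\textbf{Present work}}\\
Theorem~\ref{thm:necessary} & general & always analytic & always a $G_\delta$ set in $\Att$\\
Theorem~\ref{thm:main} & $0$-$1$ valued, continuous at infinity & any analytic set & any $G_\delta$ set in $\Att$\\
Theorem~\ref{thm:difference} & difference distortion on $\Z$ or $\R$ & any analytic set & any $G_\delta$ set in $\Att$\\
\bottomrule
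\end{tabular}
\end{table*}

Section~\ref{sec:setting} fixes the setting and the source. Section~\ref{sec:main} states the classification and its consequences, and Section~\ref{sec:discussion} lists remaining questions. Full proofs are in the appendices.

\section{The Problem Setting}
\label{sec:setting}

Logarithms are natural, $\N=\{1,2,\dots\}$, and $\pc(\Y)$ carries the weak topology. For a multiplier $\beta>0$, which we call the \emph{slope}, the output-law functional and its optimal value are
\begin{align*}
J_\beta(\nu)&=-\int_\X\log\Big(\int_\Y e^{-\beta\rho(x,y)}\nu(\D y)\Big)\mu(\D x),\\
m_\beta&=\inf_{\nu\in\pc(\Y)}J_\beta(\nu).
\end{align*}

\begin{assumption}\label{ass:standing}
The space $\X$ is Polish, $\mu\in\pc(\X)$, and $\Y$ is locally compact Polish. The function $\rho:\X\times\Y\to[0,\infty]$ is Borel, and $\rho(x,\cdot)$ is lower semi-continuous for $\mu$-a.e.\ $x$. Moreover, $m_\beta<\infty$ for some $\beta>0$.
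\end{assumption}

\begin{definition}
The \emph{attainment set} $\Att$ consists of the $\beta>0$ for which $J_\beta$ has a minimizer in $\pc(\Y)$. The \emph{tightness set} $\Ti$ consists of the $\beta>0$ for which every sequence in $\pc(\Y)$ with $J_\beta(\nu_n)\to m_\beta$ is tight.
\end{definition}

A subset of a Polish space is $G_\delta$ if it is a countable intersection of open sets; for sets of slopes, the ambient space is always $(0,\infty)$. A set is \emph{analytic} if it is the projection of a Borel subset of a product with another Polish space, and \emph{coanalytic} if its complement is analytic. We use the following classical facts \cite[Secs.~14 and 29]{kechris}.
\begin{itemize}
\item Every analytic subset of a Polish space $U$ is the projection of a closed subset of $U\times([0,1]\setminus\mathbb Q)$.
\item Both classes are closed under countable unions, countable intersections and Borel preimages.
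\item A set is Borel if and only if it is analytic and coanalytic. The half-line has analytic subsets that are not Borel.
\item Every uncountable analytic set contains a Cantor set.
\end{itemize}

Our constructions start from one source. Let $(a_j)_{j\ge1}$ list the rationals in $(0,1)$, each infinitely often, and put
\[
p_j=\frac{1-a_j}{2},\qquad \pi_j=\frac15\Big(\frac45\Big)^{j-1}.
\]
On the discrete space $\X_0=\N\times\{0,1\}$, set
\[
\mu_0(j,1)=\pi_jp_j,\qquad \mu_0(j,0)=\pi_j(1-p_j).
\]
The source thus picks a coin $j$ and tosses it. Throughout we write
\[
q=e^{-\beta},\qquad \delta=\frac{q}{1+q},\qquad \theta=1-2\delta=\tanh\frac\beta2 .
\]
With $h$ the binary entropy, define
\begin{equation}\label{eq:curve}
\begin{aligned}
D_\beta&=\textstyle\sum_j\pi_j\min\{p_j,\delta\},\\
R_0(D_\beta)&=\textstyle\sum_j\pi_j\big(h(p_j)-h(\delta)\big)^+,\\
L_\beta&=R_0(D_\beta)+\beta D_\beta .
\end{aligned}
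\end{equation}
This is the familiar conditional rate-distortion function \cite{gray73} of the toss given the coin, under Hamming distortion. Since $\sup_jp_j=1/2$, the map $\beta\mapsto D_\beta$ is a decreasing homeomorphism from $(0,\infty)$ onto $(0,D_{\max})$, where $D_{\max}=\sum_j\pi_jp_j$.

The next lemma translates between slopes and distortion levels. It is a standard consequence of the parametric representation \cite{csiszar,gray}, and Appendix~\ref{app:basic} includes a proof.

\begin{lemma}\label{lem:levels}
Suppose that a problem satisfying Assumption~\ref{ass:standing} has $m_\beta=L_\beta$ for all $\beta>0$. Then $R=R_0$ on $(0,D_{\max})$, and the infimum \eqref{eq:RD} is attained at $D=D_\beta$ if and only if $\beta\in\Att$.
\end{lemma}

\section{Main Results}
\label{sec:main}

\subsection{The possible attainment and tightness sets}

\begin{theorem}\label{thm:necessary}
Under Assumption~\ref{ass:standing}, $\Att$ is analytic, $\Ti$ is $G_\delta$, and $\Ti\subset\Att$. If $\X$ is finite, then $\Att$ is a countable union of closed sets.
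\end{theorem}

The proof is in Appendix~\ref{app:basic}. Our main result is the converse of the first assertion. Write $\N^*=\N\cup\{\infty\}$ for the one-point compactification.

\begin{theorem}\label{thm:main}
Let $T\subset A\subset(0,\infty)$, where $T$ is $G_\delta$ and $A$ is analytic. For the source $\mu_0$ and the alphabet $\Y=\N$, there is a distortion $\rho:\X_0\times\N\to\{0,1\}$ with the following properties.
\begin{enumerate}
\item For every $x=(j,b)$, we have $\min_y\rho(x,y)=0$, and $\rho(x,y)=b$ for all but finitely many $y$. In particular, $\rho$ extends continuously to $\X_0\times\N^*$.
\item $\Att=A$ and $\Ti=T$.
\item $R=R_0$ on $(0,D_{\max})$, and an optimal test channel exists at level $D_\beta$ if and only if $\beta\in A$.
\end{enumerate}
\end{theorem}

These problems satisfy every hypothesis of \cite[Thm.~2]{zou} other than dominance, and adding the single letter $\infty$ gives an optimizer at every slope. By the last part of Theorem~\ref{thm:necessary}, no finite source alphabet could serve.

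The proof rests on two lemmas. The first turns optimality into a linear system. For $a,s\in(0,1]$, put
\[
r_a(s)=\frac{(s-a)^+}{2s}.
\]

\begin{lemma}\label{lem:linear}
Let $F_1,F_2,\dots$ be finite subsets of $\N$, and let
\begin{equation}\label{eq:rho}
\rho((j,b),y)=|b-\one_{F_j}(y)|,\qquad y\in\N^* .
\end{equation}
For the source $\mu_0$, every $\nu\in\pc(\N^*)$ has $J_\beta(\nu)\ge L_\beta$. Equality holds if and only if $\nu(F_j)=r_{a_j}(\theta)$ for all $j$.
\end{lemma}

\begin{proof}
Put $\zeta=\delta+\theta\nu(F_j)\in[\delta,1-\delta]$. The inner integrals of $J_\beta$ at $(j,1)$ and $(j,0)$ are $(1+q)\zeta$ and $(1+q)(1-\zeta)$. Coin $j$ therefore contributes $\pi_j$ times
\[
-\log(1+q)-p_j\log\zeta-(1-p_j)\log(1-\zeta).
\]
As $p_j<1/2$, the unique minimum on $[\delta,1-\delta]$ is at $\zeta=\max\{p_j,\delta\}$. This means $\nu(F_j)=(p_j-\delta)^+/\theta=r_{a_j}(\theta)$. The minimum equals $h(p_j)-\log(1+q)$ if $p_j\ge\delta$, and $\beta p_j$ otherwise. Since $h(\delta)=\log(1+q)+\beta\delta$, the weighted sum of these minima is $L_\beta$.
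\end{proof}

The second lemma contains the construction.

\begin{lemma}\label{lem:system}
Let $T'\subset A'\subset(0,1)$, where $T'$ is $G_\delta$ and $A'$ is analytic. There are a countably infinite set $\Y$ and a family $\Eq$ of pairs $(F,a)$, with $F\subset\Y$ finite and $a\in\mathbb Q\cap(0,1)$, in which every such $a$ occurs, with the following property. For $\theta\in(0,1)$, let $\Sigma_\theta$ be the set of nonnegative measures $\nu$ on $\Y$ such that
\[
\nu(\Y)\le1,\qquad \nu(F)=r_a(\theta)\ \text{ for all }(F,a)\in\Eq .
\]
Then $\Sigma_\theta$ is nonempty. It contains a probability measure if and only if $\theta\in A'$, and it contains only probability measures if and only if $\theta\in T'$.
\end{lemma}

\begin{proof}[Proof outline]
Appendix~\ref{app:system} gives the full proof. The equations force $\nu$ to describe a random path in a forest of finitely branching trees. Each path encodes a number $t$ and a candidate witness that $t\in A'$. The corners of the functions $r_a$ force $t=\theta$ almost surely. Validity of the witness is a $G_\delta$ condition, and the equations do not test it. Instead, a path deposits mass on letters as it descends, and the deposits add up to one exactly when the witness is valid. Otherwise they add up to less.
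\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:system} to the images of $T$ and $A$ under the homeomorphism $\beta\mapsto\tanh(\beta/2)$, and identify $\Y$ with $\N$. For each rational $a\in(0,1)$, let the sets $F_j$ with $a_j=a$ run through all $F$ with $(F,a)\in\Eq$, allowing repetitions. Define $\rho$ by \eqref{eq:rho}. Each $F_j$ is finite, and it is nonempty because $r_{a_j}(\theta)>0$ for $\theta>a_j$. This gives 1).

Identify a measure of mass at most one on $\N$ with the law on $\N^*$ that puts the remaining mass at $\infty$. By Lemma~\ref{lem:linear}, the minimum of $J_\beta$ on $\pc(\N^*)$ is $L_\beta$, and the set of minimizers is $\Sigma_\theta$. By dominated convergence, $J_\beta$ is continuous on the compact space $\pc(\N^*)$, in which $\pc(\N)$ is dense. Hence $m_\beta=L_\beta$ and $\Att=A$. Lemma~\ref{lem:levels} gives 3).

If some $\nu\in\Sigma_\theta$ has mass at $\infty$, moving that mass to the letter $n$ gives a minimizing sequence that is not tight. Conversely, a minimizing sequence that is not tight has a subsequence with $\nu_{n_l}(\{1,\dots,l\})\le1-\varepsilon$ for some $\varepsilon>0$. Any cluster point of this subsequence lies in $\Sigma_\theta$ and has mass at least $\varepsilon$ at $\infty$. Hence $\Ti=T$.
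\end{proof}

\subsection{Difference distortions}

The loss $\one\{x-y\notin S\}$ accepts every error in a tolerance set $S$. The choice $S=\{0\}$ is the Hamming distortion, and \cite[Thm.~2]{zou} gives an optimizer whenever $S$ is compact. With unbounded $S$, every behavior allowed by Theorem~\ref{thm:necessary} appears.

\begin{theorem}\label{thm:difference}
There are a law $\mu_\Z$ on $\Z$ and a law $\mu_\R$ on $\R$ with a $C^\infty$ density such that, for all $T$ and $A$ as in Theorem~\ref{thm:main}, conclusions 2) and 3) of that theorem hold in each of the following settings.
\begin{enumerate}
\item[(a)] $\X=\Y=\Z$, $\mu=\mu_\Z$, and $\rho(x,y)=\one\{x-y\notin S\}$, for a suitable $S\subset\Z$ with $0\in S=-S$.
\item[(b)] $\X=\Y=\R$, $\mu=\mu_\R$, and $\rho(x,y)=\varphi(x-y)$, for a suitable even $C^\infty$ function $\varphi:\R\to[0,1]$ with $\varphi(0)=0$.
\end{enumerate}
\end{theorem}

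\begin{proof}[Proof outline]
Appendix~\ref{app:difference} gives the full proof. We place the letters of Theorem~\ref{thm:main} at distinct powers of ten, so that $S$ can record the whole distortion matrix. Every unintended reproduction letter is then acceptable for at most two source letters, and a dual bound shows that it is uniformly suboptimal. Part (b) follows by smoothing.
\end{proof}

\begin{remark}
The function $\varphi$ is not monotone in $|x-y|$. This is unavoidable when $A\ne(0,\infty)$, since a bounded continuous distortion that is nondecreasing in $|x-y|$ satisfies dominance.
\end{remark}

\subsection{Limits on existence theorems}

\begin{corollary}\label{cor:nogo}
In 1) and 2), fix a problem from Theorem~\ref{thm:main} in which $A$ is not Borel.
\begin{enumerate}
\item Let $U$ be Polish and $C\subset(0,\infty)\times U$ Borel. Suppose that the condition ``$(\beta,u)\in C$ for all $u\in U$'' implies that $J_\beta$ has a minimizer. Then there is a Cantor set of slopes at which a minimizer exists and the condition fails.
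\item Let $N_l:(0,\infty)\to\N$, $l\ge1$, be Borel functions. There is a Cantor set of slopes at which minimizers exist, but every minimizer $\nu$ has
\[
\nu(\{y:y>N_l(\beta)\})>1/l\quad\text{for infinitely many }l.
\]
\item For the source $\mu_0$, the set of $\rho\in\{0,1\}^{\X_0\times\N}$ that have property 1) of Theorem~\ref{thm:main} and $\Att=(0,\infty)$ is neither analytic nor coanalytic in the product topology.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:nogo}. Part 1) covers every Borel condition on the data, even when it is required for all test functions or all minimizing sequences in some Polish space. It also excludes a theorem of the alternative, in which a minimizer exists exactly when no certificate $u$ satisfies a Borel relation. Part 2) excludes an a priori tail estimate that is valid whenever minimizers exist. Part 3) concerns existence at all slopes at once, which is the form of the conclusion of \cite[Thm.~2]{zou}.

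\begin{example}[Rational levels]
Because $\beta\mapsto D_\beta$ is a homeomorphism, the two sets can be prescribed in terms of $D\in(0,D_{\max})$. Thus for one tolerance set $S\subset\Z$, an optimal test channel exists exactly at the rational levels. For another, it exists exactly at the irrational levels, and all minimizing sequences at those levels are tight. The two problems have the same source and the same curve $R_0$.
\end{example}

\begin{example}[The hypotheses allow no small exceptional set]
For \eqref{eq:rho}, the dominance inequality $\rho(x,y_0)\le\rho(x,\infty)$ fails only at the letters $x=(j,0)$ with $y_0\in F_j$. Their total probability tends to zero as $y_0\to\infty$.

For coercivity, give $\mu_0$ weight $\varepsilon\in(0,1)$ and add a source letter $x_*$ of probability $1-\varepsilon$. Add a reproduction letter $y_*$, put $\rho(x_*,y_*)=0$, and give all other new pairs infinite distortion. Then $\rho(x_*,\cdot)$ has compact sublevel sets. At $(1-s)\delta_{y_*}+s\nu$, the new functional equals
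\[
-(1-\varepsilon)\log(1-s)-\varepsilon\log s+\varepsilon J_\beta(\nu),
\]
so $\Att$ and $\Ti$ are unchanged. Hence either hypothesis of \cite{zou}, if imposed only with probability $1-\varepsilon$, still allows every pair $(T,A)$.
\end{example}

\begin{example}[Squared error]
Let $\X=\ell^2$, let $\Y=\{e_y:y\in\N\}$ be the standard basis, and use squared error. Every pair $(T,A)$ occurs for some source with finite second moment. Indeed, the proof of Theorem~\ref{thm:main} works for any positive probabilities $\pi_j$, so we may arrange $\sum_j\pi_j|F_j|<\infty$. Represent $(j,b)$ by $x=(b-\frac12)\sum_{y\in F_j}e_y$. Then
\[
\|x-e_y\|^2=\rho((j,b),y)+\tfrac14|F_j|+1-b,
\]
which changes $J_\beta$ by a finite constant.
\end{example}

\section{Discussion and Future Work}
\label{sec:discussion}

Theorems~\ref{thm:necessary} and~\ref{thm:main} describe exactly the pairs $(\Ti,\Att)$ that are possible under Assumption~\ref{ass:standing}. They also measure the reach of arguments that prove tightness of all minimizing sequences. Such an argument can succeed only on the $G_\delta$ set $\Ti$, which may be empty even when an optimizer exists at every slope.

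Our distortions are built for the purpose, and the results do not preclude better sufficient conditions or exact criteria for restricted classes. We have not determined which pairs occur for finite source alphabets. We also do not know which pairs occur for a Gaussian source on $\R$ with a bounded continuous difference distortion, since the proof of Theorem~\ref{thm:difference} uses the sparse support of its source.

\onecolumn
\appendices

\section{Proofs of Lemma~\ref{lem:levels} and Theorem~\ref{thm:necessary}}
\label{app:basic}

\subsection{Proof of Lemma~\ref{lem:levels}}

By the Gibbs variational principle, a channel with output law $\nu$ has $I+\beta\E\rho\ge J_\beta(\nu)$. Conversely, if $J_\beta(\nu)<\infty$, the channel $Q(\D y|x)\propto e^{-\beta\rho(x,y)}\nu(\D y)$ satisfies
\begin{equation}\label{eq:gibbs}
I+\beta\E\rho\le\int \mathrm{KL}\big(Q(\cdot|x)\,\|\,\nu\big)\,\mu(\D x)+\beta\E\rho=J_\beta(\nu).
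\end{equation}
So $L_\beta=m_\beta$ is the infimum of $I+\beta\E\rho$ over all channels, and $R(D_\beta)\ge L_\beta-\beta D_\beta=R_0(D_\beta)$.

The $j$th term of $L_\beta$ is $\pi_j(h(p_j)-\log(1+e^{-\beta}))$ when $p_j\ge\delta$ and $\pi_j\beta p_j$ when $p_j\le\delta$. It is continuously differentiable, with derivative $\pi_j\min\{p_j,\delta\}$. The derivatives are uniformly summable, so $L'_\beta=D_\beta$.

Take channels with informations $I_n$ and distortions $\Delta_n$ such that $I_n+\beta\Delta_n\to L_\beta$. Since $I_n+\beta'\Delta_n\ge L_{\beta'}$ for every $\beta'>0$,
\[
\liminf_n\,(\beta'-\beta)\Delta_n\ge L_{\beta'}-L_\beta .
\]
Letting $\beta'\to\beta$ from each side gives $\Delta_n\to D_\beta$, and hence $I_n\to R_0(D_\beta)$. As $D_\beta$ can be arbitrarily small, the nonincreasing convex function $R$ is finite on $(0,\infty)$, and so continuous there. Thus $R(D_\beta)=\lim_nR(\Delta_n)\le R_0(D_\beta)$.

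If $\nu$ minimizes $J_\beta$, the channel in \eqref{eq:gibbs} can be used for every $n$. It then has distortion $D_\beta$ and information $R_0(D_\beta)$. Conversely, a channel attaining $R(D_\beta)$ has $I+\beta\E\rho\le L_\beta$, so its output law minimizes $J_\beta$.\qed

\subsection{Proof of Theorem~\ref{thm:necessary}}

For $0<\beta\le\beta'$, monotonicity and Jensen's inequality give
\begin{equation}\label{eq:compare}
J_\beta(\nu)\le J_{\beta'}(\nu)\le\frac{\beta'}{\beta}J_\beta(\nu).
\end{equation}
The same inequalities hold for $m_\beta$, which is therefore finite and continuous on $(0,\infty)$. As in \cite{zou}, the Portmanteau theorem applied to the bounded upper semi-continuous functions $e^{-\beta\rho(x,\cdot)}$, followed by Fatou's lemma, shows that $J_\beta$ is lower semi-continuous. By \eqref{eq:compare}, it is jointly lower semi-continuous in $(\beta,\nu)$. Hence
\[
\mathcal M=\{(\beta,\nu):J_\beta(\nu)\le m_\beta\}
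\]
is closed in the Polish space $(0,\infty)\times\pc(\Y)$, and its projection $\Att$ is analytic. Prokhorov's theorem and lower semi-continuity give $\Ti\subset\Att$.

Choose compact sets $K_1\subset K_2\subset\cdots$ such that every compact subset of $\Y$ lies in one of them. Let $U_l$ be the set of $\beta$ for which there are $n$ and $\gamma>0$ with
\[
J_\beta(\nu)<m_\beta+\gamma\quad\Longrightarrow\quad\nu(K_n)\ge1-1/l .
\]
Suppose this holds at $\beta$, and put $c=\max\{\beta/\beta',\beta'/\beta\}$. By \eqref{eq:compare}, $J_{\beta'}(\nu)<m_{\beta'}+\gamma/2$ implies $J_\beta(\nu)\le c(cm_\beta+\gamma/2)$. This is less than $m_\beta+\gamma$ for $\beta'$ near $\beta$, so $U_l$ is open.

If $\beta\in\bigcap_lU_l$, every minimizing sequence is tight, because finitely many initial terms do not affect tightness. If $\beta\notin U_l$, there are $\nu_n$ with $J_\beta(\nu_n)<m_\beta+1/n$ and $\nu_n(K_n)<1-1/l$. This sequence is minimizing and not tight. Thus $\Ti=\bigcap_lU_l$ is $G_\delta$.

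Finally, let $\X$ be finite. The mean of a bounded random vector in $\R^\X$ lies in the convex hull of any set in which the vector takes its values. Applied to $(e^{-\beta\rho(x,y)})_{x\in\X}$, this shows that any minimizer can be replaced by a finitely supported one. So $\Att$ is the union over $n$ of the projections of $\mathcal M\cap((0,\infty)\times\pc(K_n))$. Each projection is closed because $\pc(K_n)$ is compact.\qed

\section{Proof of Lemma~\ref{lem:system}}
\label{app:system}

Put $\varepsilon_n=2^{-n}/48$ for $n\ge0$. Note that $r_1=0$ on $(0,1]$.

\medskip\noindent
\textbf{Step 1: Coding the two sets.}
The set $A'$ is the projection of a closed subset $H$ of $[0,1]\times([0,1]\setminus\mathbb Q)$. Both $H$ and
\[
G=H\cup(T'\times[0,1])
\]
are $G_\delta$ subsets of $[0,1]^2$. The section of $G$ at $\theta$ is nonempty exactly when $\theta\in A'$. It is all of $[0,1]$ exactly when $\theta\in T'$, because the sections of $H$ contain no rationals.

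For $k\ge1$, let $\Omega_k$ be a copy of the Cantor set with a continuous surjection onto $[2^{-k},1]\times[0,1]$. Let $\Omega$ be the topological disjoint union of the $\Omega_k$. Write $t:\Omega\to(0,1]$ for the first coordinate of these surjections and $\Gamma\subset\Omega$ for the preimage of $G$. Then $\Gamma=\bigcap_{l\ge1}O_l$ with $O_l$ open, and
\[
M=1-\varepsilon_0+\varepsilon_0\sum_{l\ge1}2^{-l}\one_{O_l}
\]
is lower semi-continuous, takes values in $[47\varepsilon_0,1]$, and equals $1$ exactly on $\Gamma$.

For $\theta\in(0,1)$, put $w_k(\theta)=2r_{2^{-k}}(\theta)-2r_{2^{-k+1}}(\theta)\ge0$. Then
\begin{equation}\label{eq:weights}
\sum_{l\le k}w_l(\theta)=2r_{2^{-k}}(\theta)=\big(1-2^{-k}/\theta\big)^+,
\end{equation}
so the weights sum to one. Call $P\in\pc(\Omega)$ \emph{$\theta$-admissible} if $P(\Omega_k)=w_k(\theta)$ for all $k$ and $t=\theta$ holds $P$-almost surely.

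If $w_k(\theta)>0$, then $\theta>2^{-k}$, so every point of $\{\theta\}\times[0,1]$ has a preimage in $\Omega_k$. Placing the masses $w_k(\theta)$ at preimages of any one such point gives an admissible measure. Consequently:
\begin{equation}\label{eq:admissible}
\begin{gathered}
\text{$\theta$-admissible measures exist;}\\
\text{some of them has $P(\Gamma)=1$ if and only if $\theta\in A'$;}\\
\text{all of them have $P(\Gamma)=1$ if and only if $\theta\in T'$.}
\end{gathered}
\end{equation}

\medskip\noindent
\textbf{Step 2: Test functions.}
List the rationals in $(0,1)$ without repetition as $\alpha_1,\alpha_2,\dots$. Let $u_i=2^{-\kappa_i}$, where the integer $\kappa_i\ge0$ is determined by $u_i/2\le\alpha_i<u_i$. Put $k_i=\kappa_i+i+1$ and $c_i=2^{-k_i}$, so that $c_i\le u_i/4\le\alpha_i/2$. On $(0,1]$ define the continuous function
\[
\psi_i(s)=\begin{cases}
0,& s\le\alpha_i,\\[2pt]
\dfrac{\min\{s,u_i\}-\alpha_i}{2(s-c_i)},& s>\alpha_i .
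\end{cases}
\]
It is chosen so that
\begin{equation}\label{eq:psi}
\psi_i(s)\,(1-c_i/s)^+=r_{\alpha_i}(s)-r_{u_i}(s).
\end{equation}
The derivative of $\psi_i$ is $(\alpha_i-c_i)/(2(s-c_i)^2)$ on $(\alpha_i,u_i)$ and $-(u_i-\alpha_i)/(2(s-c_i)^2)$ for $s>u_i$. In both ranges its absolute value is at most $1/(2(s-c_i))\le1/s$. Thus all the $\psi_i$ are $2^k$-Lipschitz on $[2^{-k},1]$, and
\[
0\le\psi_i\le\psi_i(u_i)\le\frac{u_i/2}{2\cdot 3u_i/4}=\frac13 .
\]
Let $f_i=\psi_i\circ t$ on $\Omega_1\cup\dots\cup\Omega_{k_i}$, and $f_i=0$ elsewhere. By \eqref{eq:weights} and \eqref{eq:psi}, every $\theta$-admissible $P$ satisfies
\begin{equation}\label{eq:fi}
\int f_i\,\D P=r_{\alpha_i}(\theta)-r_{u_i}(\theta).
\end{equation}

\medskip\noindent
\textbf{Step 3: The alphabet.}
The \emph{cells} of depth $0$ are the sets $\Omega_k$. For $n\ge1$, partition each cell of depth $n-1$ into finitely many, and at least two, nonempty clopen sets. These are its \emph{children}, and they are the cells of depth $n$. We choose them with diameter at most $2^{-n}$ and so that every $f_i$ oscillates by at most $\varepsilon_n$ on each of them. This is possible by the common Lipschitz bound and the uniform continuity of $t$ on each $\Omega_k$. Write $|v|$ for the depth of a cell $v$.

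For a bounded function $f\ge0$ on $\Omega$, put $[f]_0=0$, and for $n\ge1$ put
\[
[f]_n=\varepsilon_n\Big\lfloor\varepsilon_n^{-1}\inf_vf\Big\rfloor\quad\text{on each cell $v$ of depth $n$.}
\]
On such a cell, $[f]_{n-1}$ is a constant multiple of $\varepsilon_n$ not exceeding $\inf_vf$. Hence $[f]_n-[f]_{n-1}=d_v(f)\varepsilon_n$ on $v$ for an integer $d_v(f)\ge0$, and
\begin{equation}\label{eq:digits}
[f]_n=\sum_{1\le|v|\le n}d_v(f)\,\varepsilon_{|v|}\one_v .
\end{equation}
If $f$ is lower semi-continuous, then $[f]_n\uparrow f$ pointwise. For the test functions, $0\le f_i-[f_i]_n\le2\varepsilon_n$ when $n\ge1$. Together with $f_i\le1/3=32\varepsilon_1$ and $2\varepsilon_{n-1}=4\varepsilon_n$, this gives
\begin{equation}\label{eq:digitbound}
d_v(f_i)\le32\ \text{ if }|v|=1,\qquad d_v(f_i)\le4\ \text{ if }|v|\ge2 .
\end{equation}

The remainder $\sigma_i=f_i-[f_i]_i$ is continuous, with values in $[0,2\varepsilon_i]$. So $\sum_i\sigma_i$ is continuous and at most $2\varepsilon_0$, and
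\[
g=M-43\varepsilon_0-\sum_{i\ge1}\sigma_i
\]
is bounded, positive and lower semi-continuous.

Let $\Y$ be the disjoint union of letters $z_1,z_2,\dots$ and of finite sets $C_v$, one for each cell, with
\[
|C_v|=\begin{cases}25,&|v|=0,\\ 32+d_v(g),&|v|=1,\\ 4+d_v(g),&|v|\ge2 .\end{cases}
\]
Attach to each letter a nonnegative function on $\Omega$ by setting $\lambda_y=\varepsilon_{|v|}\one_v$ for $y\in C_v$, and $\lambda_{z_i}=\sigma_i$. Since $25\varepsilon_0+32\varepsilon_1+4\sum_{n\ge2}\varepsilon_n=43\varepsilon_0$, formula \eqref{eq:digits} for $g$ yields
\[
\sum_{y\in\Y}\lambda_y=43\varepsilon_0+g+\sum_i\sigma_i=M .
\]
For $P\in\pc(\Omega)$, define $\nu_P(y)=\int\lambda_y\,\D P$. Then
\begin{equation}\label{eq:mass}
\nu_P(\Y)=\int M\,\D P\le1,\qquad\text{with equality if and only if }P(\Gamma)=1 .
\end{equation}

\medskip\noindent
\textbf{Step 4: The equations.}
Let $\Eq$ consist of \emph{all} pairs $(F,a)$, with $F\subset\Y$ finite and $a\in\mathbb Q\cap(0,1)$, such that
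\[
\nu_P(F)=r_a(\theta)\quad\text{for every $\theta\in(0,1)$ and every $\theta$-admissible $P$.}
\]
By this definition and \eqref{eq:mass}, $\nu_P\in\Sigma_\theta$ for every $\theta$-admissible $P$. We now exhibit two families of members of $\Eq$.

Fix $24$ letters in each set $C_{\Omega_l}$. Let $B_k$ consist of these letters for $l\le k$, and let $B_0=\emptyset$. Since $24\varepsilon_0=1/2$, formula \eqref{eq:weights} shows that $(B_k,2^{-k})\in\Eq$ for $k\ge1$.

Next, let $E_i$ consist of $B_{\kappa_i}$, the letter $z_i$, and $d_v(f_i)$ letters of $C_v$ for every cell with $1\le|v|\le i$. There are enough letters by \eqref{eq:digitbound}. The set $E_i$ is finite because $f_i$ vanishes outside $\Omega_1\cup\dots\cup\Omega_{k_i}$. By \eqref{eq:digits}, the functions attached to $E_i\setminus B_{\kappa_i}$ sum to $\sigma_i+[f_i]_i=f_i$. So \eqref{eq:fi} gives $(E_i,\alpha_i)\in\Eq$. In particular, every rational in $(0,1)$ occurs in $\Eq$.

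\medskip\noindent
\textbf{Step 5: Every solution defines a measure on $\Omega$.}
Fix $\theta\in(0,1)$ and $\nu\in\Sigma_\theta$. Suppose that $(F,a)\in\Eq$, that $y\in F$, and that $F'$ is a finite set disjoint from $F$ with $\sum_{y'\in F'}\lambda_{y'}=\lambda_y$. Exchanging $y$ for $F'$ gives another member of $\Eq$ with the same $a$. Subtracting the two equations gives
\begin{equation}\label{eq:exchange}
\nu(y)=\nu(F').
\end{equation}

We claim that for each cell $v$ there is $(F,a)\in\Eq$ such that $F$ uses only letters of cells of depth at most $|v|$, and contains some but not all of $C_v$. For $v=\Omega_k$, take $F=B_k$. Given such an $F$ for $v$, exchange one letter of $F\cap C_v$ for two letters of $C_{v'}$ from each child $v'$. The exchange is allowed because
\[
\varepsilon_{|v|}\one_v=\sum_{v'}2\varepsilon_{|v|+1}\one_{v'} .
\]
Since $|C_{v'}|\ge4$, the new set works for each child. This proves the claim.

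For this $F$, any letter of $F\cap C_v$ can be exchanged for any letter of $C_v\setminus F$. By \eqref{eq:exchange}, all letters of $C_v$ have the same mass, which we write as $\varepsilon_{|v|}P(v)$. Applying \eqref{eq:exchange} to the exchange with the children gives $P(v)=\sum_{v'}P(v')$. The equations for the sets $B_k$ give $P(\Omega_k)=w_k(\theta)$.

The cells are compact and open and generate the topology, so this consistent assignment extends to a Borel probability measure $P$ on $\Omega$. By construction, $\nu=\nu_P$ on every $C_v$.

\medskip\noindent
\textbf{Step 6: This measure is admissible.}
The equation for $E_i$ now reads
\begin{equation}\label{eq:Ei}
\int[f_i]_i\,\D P+\nu(z_i)=r_{\alpha_i}(\theta)-r_{u_i}(\theta).
\end{equation}
Fix $u=2^{-\kappa}$ with $\kappa\ge0$ an integer, and a real number $a\in[u/2,u]$. Let $i\to\infty$ along indices with $\alpha_i\in[u/2,u)$ and $\alpha_i\to a$. Then $u_i=u$, $k_i\to\infty$ and $c_i\to0$. By \eqref{eq:psi} and $0\le f_i-[f_i]_i\le2\varepsilon_i$, the functions $[f_i]_i$ converge pointwise and boundedly to $r_a(t)-r_u(t)$. Also $\nu(z_i)\to0$, since $\nu$ is finite. Hence \eqref{eq:Ei} gives
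\[
\int\big(r_a(t)-r_u(t)\big)\,\D P=r_a(\theta)-r_u(\theta).
\]
Starting from $r_1=0$, induction on $\kappa$ yields
\[
\int r_a(t)\,\D P=r_a(\theta)\qquad\text{for all }a\in(0,1].
\]
The choice $a=\theta$ shows that $t\le\theta$ almost surely. Since $r_{\theta/2}(s)<r_{\theta/2}(\theta)$ for $s<\theta$, the choice $a=\theta/2$ then shows that $t=\theta$ almost surely. So $P$ is $\theta$-admissible.

It follows that $\nu_P$ also satisfies the equation for $E_i$, which forces $\nu(z_i)=\nu_P(z_i)$. We have shown that
\[
\Sigma_\theta=\{\nu_P:\ P\text{ is $\theta$-admissible}\}.
\]
The lemma now follows from \eqref{eq:admissible} and \eqref{eq:mass}.\qed

\section{Proof of Theorem~\ref{thm:difference}}
\label{app:difference}

Let $\rho$ be the distortion constructed in the proof of Theorem~\ref{thm:main}. By Lemma~\ref{lem:levels}, it suffices in each setting to prove that $m_\beta=L_\beta$, $\Att=A$ and $\Ti=T$.

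\medskip\noindent
\textbf{Step 1: Embedding in the integers.}
Enumerate $\X_0$ and put $\xi(x)=10^{2i}$ if $x$ is the $i$th letter. Put $\eta(y)=10^{2y+1}$ for $y\in\N$. Let $\mu_\Z$ be the image of $\mu_0$ under $\xi$; it does not depend on $(T,A)$. Define
\[
S=\{0\}\cup\{\pm(\xi(x)-\eta(y)):\rho(x,y)=0\},\qquad Z_n=\{x\in\X_0:\xi(x)-n\in S\}.
\]
Then $x\in Z_n$ exactly when $n$ has one of the forms
\[
\xi(x),\qquad \xi(x)-\xi(x')+\eta(y),\qquad \xi(x)+\xi(x')-\eta(y),\qquad\text{where }\rho(x',y)=0 .
\]
An integer has at most one expansion in powers of ten with coefficients in $\{-2,\dots,2\}$. Indeed, the lowest nonzero coefficient in the difference of two expansions would have to be divisible by ten.

In the second form with $x'=x$, we have $n=\eta(y)$. In every other case, the coefficient of $\xi(x)$ is positive and at most two coefficients are positive. Uniqueness of the expansion therefore gives
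\begin{equation}\label{eq:zeros}
Z_{\eta(y)}=\{x:\rho(x,y)=0\},\qquad |Z_n|\le2\ \text{ for }n\notin\eta(\N).
\end{equation}
In particular, the new problem restricted to $\eta(\N)$ is the problem of Theorem~\ref{thm:main}.

\medskip\noindent
\textbf{Step 2: The other integers are suboptimal.}
Fix $\beta$ and a minimizer $\nu^*\in\pc(\N^*)$ of the original problem. Put
\[
\Phi^*(x)=\int e^{-\beta\rho(x,y)}\nu^*(\D y),\qquad W(x)=\frac{\mu_0(x)}{\Phi^*(x)} .
\]
By the proof of Lemma~\ref{lem:linear}, $W(j,0)=W(j,1)=\pi_j/(1+q)$ if $p_j\ge\delta$. If $p_j<\delta$, then $W(j,0)=\pi_j(1-p_j)$ and $W(j,1)=\pi_jp_j/q$. In both cases,
\[
W(j,1)\le W(j,0),\qquad \frac{\pi_j}{2}\le W(j,0)\le\pi_j\le\frac15,\qquad W(j,0)+qW(j,1)=\pi_j .
\]
Regard $W$ as a measure, and let $W_0=\sum_jW(j,0)\ge1/2$. Summing the last identity over $j$ gives $qW(\X_0)+(1-q)W_0=1$. Hence, for every integer $n$,
\begin{equation}\label{eq:dual}
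\sum_xW(x)e^{-\beta\one\{\xi(x)-n\notin S\}}=qW(\X_0)+(1-q)W(Z_n)=1-(1-q)\big(W_0-W(Z_n)\big).
\end{equation}
If $n\in\eta(\N)$, then $Z_n$ contains exactly one of $(j,0)$ and $(j,1)$ for each $j$, so $W(Z_n)\le W_0$. Otherwise \eqref{eq:zeros} gives $W(Z_n)\le2/5\le W_0-1/10$.

For $\nu\in\pc(\Z)$, let $\Phi_\nu(x)$ be the inner integral of the new functional at $\xi(x)$. Using $-\log s\ge1-s$ and \eqref{eq:dual},
\begin{equation}\label{eq:gap}
J_\beta(\nu)-L_\beta=-\sum_x\mu_0(x)\log\frac{\Phi_\nu(x)}{\Phi^*(x)}
\ge1-\sum_xW(x)\Phi_\nu(x)\ge\frac{1-q}{10}\,\nu\big(\Z\setminus\eta(\N)\big).
\end{equation}
So $m_\beta=L_\beta$, and all minimizers are supported on $\eta(\N)$. This gives $\Att=A$.

Every minimizing sequence of the original problem is minimizing for the new one, so $\Ti\subset T$. Conversely, let $\beta\in T$ and let $(\nu_n)$ be minimizing in $\pc(\Z)$. By \eqref{eq:gap}, conditioning on $\eta(\N)$ changes $\nu_n$ by $o(1)$ in total variation. Since $\Phi_\nu\ge q$, the functional $J_\beta$ is Lipschitz in total variation. The conditioned laws are therefore minimizing, and hence tight. Then $(\nu_n)$ is tight as well. This proves (a).

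\medskip\noindent
\textbf{Step 3: Smoothing.}
Let $\mu_\R$ be the convolution of $\mu_\Z$ with a fixed $C^\infty$ probability density supported in $[-1/8,1/8]$. Choose an even $C^\infty$ function $\chi:\R\to[0,1]$ with $\chi(u)=1$ for $|u|\le1/8$ and $\chi(u)=0$ for $|u|\ge3/8$. Put
\[
\varphi(u)=1-\sum_{s\in S}\chi(u-s).
\]
This function is even and smooth, takes values in $[0,1]$, and vanishes at $0$. For integers $x,n$ and reals $u,y$ with $|u|\le1/8$ and $|y-n|\le1/2$,
\[
\varphi(x+u-y)\ge\one\{x-n\notin S\}=\varphi(x+u-n).
\]
For the inequality, note that if $x-n\notin S$, then $x+u-y$ is at distance at least $1-\frac18-\frac12=\frac38$ from $S$.

Thus $J_\beta$ agrees on $\pc(\Z)$ with the functional of part (a), and rounding a law on $\R$ to the nearest integer does not increase $J_\beta$. The optimal value and the attainment set are therefore those of part (a). Rounding takes minimizing sequences to minimizing sequences, and a sequence is tight exactly when its rounded version is. So the tightness set is also that of part (a). This proves (b).\qed

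\section{Proof of Corollary~\ref{cor:nogo}}
\label{app:nogo}

\noindent\textbf{Part 1.}
The set $C'$ of slopes satisfying the condition is coanalytic and contained in $A$. So $A\setminus C'$ is analytic. If it were countable, then $A$ would be coanalytic and hence Borel. It is therefore uncountable and contains a Cantor set.

\medskip\noindent\textbf{Part 2.}
For $l_0\le l_1$, let $\mathcal B(l_0,l_1)$ be the set of $\beta$ for which some $\nu\in\pc(\N^*)$ satisfies
\[
J_\beta(\nu)=L_\beta,\qquad \nu(\{1,\dots,N_l(\beta)\})\ge1-1/l\quad(l_0\le l\le l_1).
\]
The functional is jointly continuous on $(0,\infty)\times\pc(\N^*)$, and $\pc(\N^*)$ is compact. So $\mathcal B(l_0,l_1)$ is relatively closed in each of the countably many Borel sets on which $(N_{l_0},\dots,N_{l_1})$ is constant. Hence
\[
\mathcal B=\bigcup_{l_0}\bigcap_{l_1\ge l_0}\mathcal B(l_0,l_1)
\]
is Borel. By compactness, $\beta\in\mathcal B$ exactly when a single minimizer in $\pc(\N^*)$ satisfies the inequalities for all large $l$. Such a minimizer has no mass at $\infty$, so $\mathcal B\subset A$. By Part 1, $A\setminus\mathcal B$ contains a Cantor set.

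\medskip\noindent\textbf{Part 3.}
The projective hierarchy is strict \cite[Sec.~37]{kechris}, so there is a $\boldsymbol\Pi^1_2$ set $\Lambda\subset[0,1]$ that is neither analytic nor coanalytic. Being $\boldsymbol\Pi^1_2$ means that, for some analytic $\widehat A\subset[0,1]\times(0,1)$,
\[
\Lambda=\{s:(s,\theta)\in\widehat A\text{ for all }\theta\in(0,1)\}.
\]
For each $s$, carry out the construction of Theorem~\ref{thm:main} with $T'=\emptyset$ and with $A'$ the section of $\widehat A$ at $s$. We check that the resulting distortion $\rho_s$ can be made a Borel function of $s$.

Choose a $G_\delta$ subset of $[0,1]^3$, with irrational last coordinates, that projects onto $\widehat A$. Write it as a countable intersection of open sets. In Appendix~\ref{app:system}, take for $H$ its section at $s$, and for the $O_l$ the preimages of the sections of those open sets.

The objects $\Omega$, $t$, $f_i$, $\sigma_i$, the cells and the admissible measures do not depend on $s$. The function $g$ is jointly lower semi-continuous on $[0,1]\times\Omega$, so its infimum over a compact cell is lower semi-continuous in $s$. Thus each number $|C_v|$ is a Borel function of $s$.

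Name the letters of $C_v$ as $(v,1),\dots,(v,|C_v|)$. All the alphabets $\Y_s$ then lie in one countable set, on which $\lambda_y$ does not depend on $s$. Whether $(F,a)$ belongs to $\Eq$ depends on $s$ only through the Borel condition $F\subset\Y_s$.

Fix enumerations of that countable set and of its finite subsets. Use the induced orders to identify $\Y_s$ with $\N$ and to list the sets $F_j$ for each $a$, repeating the last entry of a finite list. Every entry of $\rho_s$ is then Borel in $s$.

By Theorem~\ref{thm:main}, $\Lambda$ is the preimage under $s\mapsto\rho_s$ of the set in the statement. That set is therefore neither analytic nor coanalytic.\qed

\end{document}
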